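# The Cost of Simulating at the Estimated Input Parameter in Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ranking and selection (R&S) when a budget $T$ is shared between input data and simulation, and the input parameter ranges over a box in $\mathbb R^d$. Progress is measured by $R_T$, the negative logarithm of the posterior probability that the true optimum is suboptimal. We assume regular parametric input models, normal outputs with known variances, squared-exponential Gaussian process priors, and mean surfaces in an analytic class that contains the polynomials. The continuous-parameter procedures of Song and Kim (2025) give every input source a positive share of the budget, and simulate only on a fixed grid and at the running parameter estimate. We prove that every such procedure has $R_T=O(\sqrt{T\log T})$. If its sampling ratios converge to positive limits, then $R_T\sim\sqrt{2GT\log T}$, where $G$ is the classical R&S rate of the replications made at the estimate. The split among input sources does not enter this law. We then find the best power of $T$ attainable when design points approach the true parameter at a given polynomial speed. Finally, we show that the optimum over all adaptive policies is $R_T\sim C^*T(\log\log T/\log T)^{2d/(d+2)}$, with an explicit constant and a three-stage policy that attains it for a known budget.

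**Key words:** ranking and selection; input uncertainty; Gaussian process; posterior convergence rate; lower bound

## 1. Introduction

A decision-maker who compares solutions by simulation faces two unknowns. The first is the input parameter, which is learned from real-world data. The second is each solution's mean as a function of that parameter, which is learned from replications. When both kinds of observation are paid for from one budget, one must decide how much data to buy and at which parameters to simulate.

Song and Kim (2025) treat a finite parameter set. They derive an exponential convergence rate for the posterior preference of the most probable best (MPB), maximize it by a linear program, and track the solution with an algorithm named OSAR. For a continuous parameter they propose OSAR$^{++}$, OSAR$^{+\mathrm{FD}}$ and OSAR$^{+\mathrm{PS}}$. These simulate on a fixed grid and at the running maximum a posteriori estimate (MAP), and pool the outputs by kernel ridge regression (KRR). The guarantee in the continuous case is strong consistency, without a rate.

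We determine the rate of this design and how far any other design can improve on it. Simulating at the MAP is natural because only the means at the true parameter matter. However, the posterior probability of an error is governed by parameters many standard errors from the MAP. A solution can lose its lead there if its mean surface is steep, and replications at the MAP reveal the slope only through the fluctuations of the MAP itself. More input data narrow the posterior, but they shrink these fluctuations too. We show that the two effects cancel exactly to first order.

**Related Literature.** Kim, Kim and Song (2021) introduce the MPB, and Kim and Song (2022) optimize input data acquisition for it. Ungredda, Pearce and Branke (2022) use the Bayesian model adopted here, which combines a parametric input posterior with a Gaussian process (GP), and sample by value of information. Wang and Zhou (2023) allocate both resources through a normal approximation. To our knowledge, no earlier work gives the convergence rate of the joint posterior probability of optimality when the input parameter is continuous and the mean surfaces are unknown.

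Our criterion is that of Russo (2020), and our constants involve the rate function of Glynn and Juneja (2004). Cakmak, Gao and Zhou (2022) obtain rate functions for GP-based R&S with finitely many contexts. Goldberger (2026) and Li and Wan (2026) prove limits on attaining static rates for the frequentist error, without input uncertainty.

Several of our tools are classical. Lai and Robbins (1979) show that the total squared deviation of a design that follows its own estimate grows logarithmically. Deliberate dispersion is a known remedy for slow learning in dynamic pricing (den Boer and Zwart 2014). Our analysis of the optimal rate uses Christoffel functions (Nevai 1986).

**Our contribution.** Under the assumptions of Section 2, we prove three results about the posterior error probability $e^{-R_T}$.

1. The three continuous OSAR variants have $R_T=O(\sqrt{T\log T})$. Any procedure of their type whose sampling ratios converge to positive limits has $R_T\sim\sqrt{2GT\log T}$.
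2. If design points outside a fixed grid approach the true parameter at speed $t^{-s/2}$, with $0<s\le1$, then the best attainable $R_T$ is $T^{\psi(s)+o(1)}$. The function $\psi$ is piecewise linear with infinitely many plateaus.
3. No adaptive policy attains an exponential rate. We identify the optimal $R_T$, including its constant, and attain it when $T$ is known.

Thus the exponent of the existing procedures can be improved by a factor $T^{1/2-o(1)}$, although the finite-set order $T$ is out of reach. These results concern posterior probabilities. They do not bound the frequentist probability of false selection.

**Paper Organization.** Section 2 states the model and reduces the problem to one about posterior variances. Section 3 analyzes simulation at the MAP, Section 4 treats dispersed designs, and Section 5 gives the optimal rate. All proofs are in the Electronic Companion.

## 2. Problem Formulation

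There are $L$ independent input sources. Source $\ell$ produces i.i.d. observations with density $f^\ell_{\theta_0^\ell}$ at cost $c_\ell>0$ each, where $\theta_0^\ell\in\mathbb R^{d_\ell}$. Let $d=\sum_\ell d_\ell$. The joint parameter ranges over a box, which we rescale to $\Theta=[-1,1]^d$, and $\theta_0$ lies in its interior.

**Assumption 1.** For each source:

(a) the model is identifiable, the log-density is twice continuously differentiable in the parameter, and the suprema over the parameter of its absolute value and of its Hessian norm are integrable;

(b) the score at $\theta_0^\ell$ has mean zero and finite fourth moment, and its covariance $J_\ell$ is positive definite and equals the negative expected Hessian;

(c) the prior density is positive and continuously differentiable.

There are $k\ge2$ solutions. A replication of Solution $i$ at any $x\in\Theta$ costs one and returns $\eta_i(x)$ plus independent $N(0,\lambda_i^2(x))$ noise.

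**Assumption 2.** The optimum $i_0=\arg\min_i\eta_i(\theta_0)$ is unique. Each $\lambda_i(\cdot)$ is known, positive and continuous. Each $\eta_i$ extends to an entire function on $\mathbb C^d$ with $|\eta_i(z)|\le Ce^{C|z|^2}$ for some $C$.

**Assumption 3.** The priors on the $L$ input parameters and the $k$ mean surfaces are independent. The prior on the $i$th surface is a GP with constant mean $\gamma_i$ and fixed kernel
$$K_i(\theta,\theta')=\kappa_i^2\exp\Big(-\sum\nolimits_{j=1}^d\frac{(\theta_j-\theta_j')^2}{2l_{ij}^2}\Big).$$

Assumptions 1–3 are in force throughout. The class in Assumption 2 contains all polynomials and the reproducing kernel Hilbert space (RKHS) $\mathcal K_i$ of $K_i$. Song and Kim's continuous synthetic example satisfies Assumptions 1 and 2, and their experiments use the squared-exponential kernel.

A *policy* chooses each observation from the past observations, possibly with randomization, and spends at most $T$. It may depend on $T$. All budgets use the same input data streams, and almost sure statements refer to the true $\theta_0$ and $\eta$.

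Let $m_\ell$ be the sample size from Source $\ell$. Under the posterior $\Pi_T$, the parameter $\tilde\theta$ and the surfaces $\tilde\eta_i$ remain independent. The parameter has density $\pi_{\mathbf m}$, and $\tilde\eta_i(\theta)\sim N(\mu_i(\theta),\sigma_i^2(\theta))$. Here $\mu_i$ is the KRR predictor with unit regularization, fitted to all replications of Solution $i$. Our criterion is
$$R_T=-\log\Pi_T\big(\tilde\eta_i(\tilde\theta)<\tilde\eta_{i_0}(\tilde\theta)\text{ for some }i\big).$$
Once a procedure selects $i_0$, its posterior probability of correct selection is $1-e^{-R_T}$.

Write $\Delta_i=\eta_i(\theta_0)-\eta_{i_0}(\theta_0)$ and $\lambda_i=\lambda_i(\theta_0)$. The rate function of Glynn and Juneja (2004) at $\theta_0$ and its maximum are
$$G(\alpha)=\min_{i\ne i_0}\frac{\Delta_i^2}{2(\lambda_i^2/\alpha_i+\lambda_{i_0}^2/\alpha_{i_0})},\qquad G^*=\max_{\alpha\ge0,\ \sum_i\alpha_i=1}G(\alpha).$$
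The function $G$ is nondecreasing, homogeneous of degree one, and comparable to $\min_i\alpha_i$. With the block-diagonal matrix $M_T=\operatorname{diag}(m_\ell J_\ell)$, define
$$F_T(u)=\tfrac12u^\top M_Tu+Z_T(u),\qquad Z_T(u)=G\Big(\big(\lambda_i^2/\sigma_i^2(\theta_0+u)\big)_{i\le k}\Big).$$

**Proposition 1.** *For any policy, with probability one, the following hold for all sequences $a_T$ with $\liminf a_T/\sqrt T>0$.*

*(a) If, for all large $T$, $F_T\le a_T$ on a set of volume at least $T^{-d}$ that lies within $o(1)$ of the origin, then $R_T\le(1+o(1))a_T$.*

*(b) If $\liminf m_\ell/T>0$ for all $\ell$, $a_T=o(T)$, and $F_T\ge a_T$ everywhere for all large $T$, then $R_T\ge(1-o(1))a_T$.*

The two terms of $F_T$ are the cost of moving the parameter to $\theta_0+u$ and the cost of reversing the ranking there. They correspond to the two terms of the rate in Song and Kim's Theorem 2. On a finite parameter set, $\sigma_i^2$ is asymptotically the output variance divided by the number of replications. On a continuum it depends on the whole design through
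$$\sigma_i(\theta)=\sup_{0\ne g\in\mathcal K_i}\frac{|g(\theta)|}{\|g\|_{i,T}},\qquad\|g\|_{i,T}^2=\|g\|_{\mathcal K_i}^2+\sum_x\frac{g(x)^2}{\lambda_i^2(x)},\tag{1}$$
where the sum has one term for each replication of Solution $i$.

## 3. Asymptotic Properties of Simulation at the MAP

**Definition 1.** A *MAP policy* does not depend on $T$ and samples in batches of bounded cost. It runs each replication either in a fixed finite set $\Theta^+$ or at the MAP computed at the start of the batch. It satisfies $\liminf m_\ell/T>0$ for all $\ell$ almost surely.

OSAR$^{++}$, OSAR$^{+\mathrm{FD}}$ and OSAR$^{+\mathrm{PS}}$ are MAP policies. The additional points used by the last two serve only for prediction and are never simulated. In each batch, the number of observations from Source $\ell$ is binomial with success probability at least $\epsilon/c_\ell$ for a fixed $\epsilon>0$. The last condition in Definition 1 then follows from the martingale strong law.

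Let $\hat N_i$ be the number of replications of Solution $i$ made at MAPs.

**Theorem 1.** *For any MAP policy, the following hold with probability one.*

*(a) $R_T=O(\sqrt{T\log T})$.*

*(b) If $c_\ell m_\ell/T\to\beta_\ell>0$ for all $\ell$ and $\hat N_i/T\to\alpha_i>0$ for all $i$, where the limits may be random, then*
$$\lim_{T\to\infty}\frac{R_T}{\sqrt{T\log T}}=\sqrt{2G(\alpha)}.$$

Part (a) applies to the three OSAR variants as they stand. Part (b) applies to them on the event that their ratios converge to positive limits. We do not prove that this event occurs.

To see where the limit comes from, let $H=\operatorname{diag}(\beta_\ell J_\ell/c_\ell)$ and $q=u^\top Hu$. The MAP at budget $t$ has covariance close to $H^{-1}/t$. Summing over $t$, the replications of Solution $i$ carry information $\alpha_i\lambda_i^{-2}H^{-1}\log T$ about its gradient. In the relevant range of $u$, this gives
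$$F_T(u)\approx\frac{Tq}{2}+\frac{G(\alpha)\log T}{q}.$$
Both terms depend on $H$ only through $q$, so $H$ disappears on minimization. Given $\alpha$, the limit is therefore free of the input sampling ratios, the data costs, the Fisher information, the dimension, the grid and the kernel hyperparameters.

Inverting the law in (b), the posterior error probability first falls below $\delta$ at a budget asymptotic to
$$\frac{\log^2(1/\delta)}{4G(\alpha)\log\log(1/\delta)}.$$
On a finite parameter set, a budget of order $\log(1/\delta)$ suffices.

The same law governs Song and Kim's own objective when the favorable sets are estimated by KRR. Let $\Theta_{i,T}$ be the set on which $\mu_i$ is smallest, with ties broken by index, and let $i_T^*$ maximize $\mathrm P_{\pi_{\mathbf m}}(\Theta_{i,T})$. Let $i^*(\pi_{\mathbf m})$ be the MPB, which is defined in the same way from the true means.

**Corollary 1.** *In Theorem 1(b), suppose that the sampling decisions do not depend on simulation outputs. Let $\mathrm E_{\rm sim}$ denote expectation over the simulation noise. Then, almost surely,*
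$$-\log\Big(1-\mathrm E_{\rm sim}\big[\mathrm P_{\pi_{\mathbf m}}(\Theta_{i_T^*,T})\,1\{i_T^*=i^*(\pi_{\mathbf m})\}\big]\Big)\sim\sqrt{2G(\alpha)T\log T}.$$

Corollary 1 concerns the full KRR predictor, and not the Nyström approximation used inside OSAR$^{++}$. Theorem 1 holds whichever predictor guides the sampling.

## 4. Extension to Dispersed Designs

Theorem 1 suggests spreading the design points more widely than the MAP fluctuates. For $0<s\le1$, define
$$\psi(s)=1-\max_{j=1,2,\ldots}\frac{\min(js,1)}{j+1}.$$

**Theorem 2.** *(a) Consider a policy that does not depend on $T$. Suppose that, almost surely, each replication made at budget $t$ is either in a fixed finite set $\Theta^+$ or within $t^{-s/2+o(1)}$ of $\theta_0$. Then $R_T\le T^{\psi(s)+o(1)}$ almost surely.*

*(b) Let $s<1$ and $n=\lceil1/s\rceil$. In round $r$, collect one observation from each source and update the MAP $\hat\theta$. Then simulate every solution once at each point $\hat\theta+r^{-s/2}y$, $y\in\{0,\ldots,n\}^d$, projected onto $\Theta$. This policy satisfies the condition in (a), and $\liminf R_T/T^{\psi(s)}>0$ almost surely.*

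The value $\psi(1)=1/2$ is attained in Theorem 1(b). The case $s=1$ also covers policies that simulate at draws from the current posterior and give each source a positive share. By Lemma EC.1(b) and the Borel–Cantelli lemma, such draws eventually lie within $t^{-1/2}\log t$ of $\theta_0$. Replacing the MAP by posterior draws therefore leaves the square root in place.

As $s$ decreases, $\psi$ rises to one through plateaus: $\psi(s)=j/(j+1)$ on $[1/j,\ j/(j^2-1)]$ for each $j\ge2$. On the $j$th plateau, the error is driven by $j$th derivatives, which the design is still too narrow to learn. For example, widening the design from $t^{-1/3}$ to $t^{-1/4}$ does not change the power $2/3$.

## 5. Optimal Learning of the Optimum

We now remove all restrictions on the design. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and define
$$\Lambda=\frac{\log T}{\log\log T},\qquad\nu(\theta)=\prod_{j=1}^d\frac1{\pi\sqrt{1-\theta_j^2}},\qquad H^*=\operatorname{diag}\Big(\frac{d_\ell J_\ell}{(d+2)c_\ell}\Big),$$
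$$C^*=\left(\frac{d!\,G^*\sqrt{\det H^*}}{2^{d/2}\,\omega_d\,\nu(\theta_0)}\right)^{2/(d+2)},\qquad R_T^*=C^*\,T\,\Lambda^{-2d/(d+2)}.$$

**Algorithm 1** (for large $T$).

1. Collect $\lfloor d_\ell T/((d+2)c_\ell)\rfloor$ observations from Source $\ell$. Compute the MAP $\hat\theta$. Estimate $H^*$ by $\hat H$, using the average observed information at $\hat\theta$.
2. Let $x_1,\ldots,x_B$ be the product grid of the zeros of the Chebyshev polynomial of degree $\lceil2\Lambda\rceil$. Run $\lceil T/(\Lambda B)\rceil$ replications of every solution at every node. From the sample means and variances $\lambda_i^2(\cdot)$ at the node nearest $\hat\theta$, compute the plug-in value of $G^*$ and a maximizer $\hat\alpha$. Compute the plug-in value $\hat R$ of $R_T^*$.
3. Divide the remaining budget among the pairs $(i,x_b)$ in proportion to $\hat\alpha_ih(x_b)$, rounding down, where
$$h(x)=\Big(\hat R-\tfrac T2(x-\hat\theta)^\top\hat H(x-\hat\theta)\Big)_+.$$

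**Theorem 3.** *(a) Every policy satisfies $\limsup R_T/R_T^*\le1$ almost surely.*

*(b) Algorithm 1 satisfies $R_T/R_T^*\to1$ almost surely.*

In particular, $R_T/T\to0$ under every policy. With budget $T$, the prior behaves like a polynomial model of degree $\Lambda$, whose $\Lambda^d/d!$ degrees of freedom are spread over $\Theta$ with density $\nu$. Those near $\theta_0$ must be learned by simulation, and the rest must be ruled out by input data. Algorithm 1 balances the two by simulating mostly on an ellipsoid whose radius has order $\Lambda^{-d/(d+2)}$. This is far wider than the posterior standard deviation, which has order $T^{-1/2}$.

## 6. Conclusion

Under a squared-exponential prior, the location of the replications determines the order of the posterior error exponent. MAP policies with positive limiting ratios obtain $\sqrt{2GT\log T}$, however the input budget is divided. Dispersing the design raises the power of $T$ in steps, and the optimum falls short of $T$ by an explicit logarithmic factor.

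Our limits involve $\log T$ and $\log\log T$, so they may be approached slowly, and we make no finite-budget claim. Three questions remain open: whether the ratios of the continuous OSAR variants converge, how the rates change when the kernel hyperparameters are estimated, and how simulation at the MAP affects the frequentist error exponent.

---

# Electronic Companion

Positive constants $c$ and $C$ may change from line to line. They may depend on the instance and the sample path, but not on $T$. We write $\|g\|$ for $\|g\|_{\mathcal K_i}$ and $\|\cdot\|_\infty$ for the supremum norm on $\Theta$. The degree of a polynomial is its total degree.

## EC.1. Proof of Statements in Section 2

Let $w_i(\theta)=\exp(-\sum_j\theta_j^2/(2l_{ij}^2))$. The functions
$$\phi_a(\theta)=\frac{\kappa_iw_i(\theta)\,\theta^a}{l_i^a\sqrt{a!}},\qquad a\in\mathbb N_0^d,$$
form an orthonormal basis of $\mathcal K_i$ (Steinwart et al. 2006). So do their translates by $\theta_0$. We use three consequences.

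* **(K1)** If $p$ has degree at most $n$, then $\|w_ip\|^2\le C^{n+1}n!\,\|p\|_\infty^2$. Indeed, expanding $p$ in Chebyshev polynomials shows that its monomial coefficients are at most $C^{n+1}\|p\|_\infty$.
* **(K2)** The multinomial theorem gives $\sum_{|a|>n}\|\phi_a/w_i\|_\infty^2\le C^{n+1}/n!$. Hence, for each $g\in\mathcal K_i$, some $p$ of degree at most $n$ satisfies $\|g/w_i-p\|_\infty^2\le C^{n+1}\|g\|^2/n!$.
* **(K3)** Each partial derivative of $g$ of a fixed order is bounded on $\Theta$ by $C\|g\|$.

If $n\sim x\Lambda$ for a constant $x>0$, then $n!=T^{x+o(1)}$ and $C^n=T^{o(1)}$.

**Lemma EC.1.** *Fix a source and omit its index. Let $S_m$ be the sum of the first $m$ scores at $\theta_0$. With probability one:*

*(a) for every $\delta>0$ there are $\rho>0$ and $C$ such that, for all $m\ge0$ and $|u|\le\rho$,*
$$\big|\log\pi_m(\theta_0+u)+\tfrac m2u^\top Ju\big|\le\delta m\,u^\top Ju+C\log(m+2);$$

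*(b) $\log\pi_m(\theta_0+u)\le-cm|u|^2+C\log(m+2)$ for all $m$ and $u$;*

*(c) the MAP satisfies $\hat\theta_m-\theta_0=(J^{-1}+o(1))(S_m+O(1))/m=O(\sqrt{\log\log m/m})$.*

*Proof.* Let $\mathcal L_m(u)$ be the log-likelihood ratio of $\theta_0+u$ to $\theta_0$. For small $\rho$, large $m$ and $|u|\le\rho$, Taylor's theorem and the uniform strong law for the Hessian give
$$\big|\mathcal L_m(u)-u^\top S_m+\tfrac m2u^\top Ju\big|\le\tfrac\delta2m\,u^\top Ju.$$
Young's inequality and the law of the iterated logarithm (LIL) give $|u^\top S_m|\le\frac\delta2m\,u^\top Ju+C\log(m+2)$. For $|u|\ge\rho$, identifiability and the uniform strong law give $\mathcal L_m(u)\le-cm$ for large $m$. Thus (a) and (b) hold with $\mathcal L_m$ in place of $\log\pi_m$, after absorbing finitely many $m$ into $C$.

These bounds place the posterior normalizing constant between $(m+2)^{-C}$ and $(m+2)^C$. For the lower bound, integrate over $|u|\le\rho(m+2)^{-1/2}$. This proves (a) and (b), which imply that the MAP is consistent. Its first-order condition reads $S_m-m(J+o(1))(\hat\theta_m-\theta_0)+O(1)=0$. Together with the LIL, this gives (c). ∎

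**Lemma EC.2.** *For any policy, (1) holds, and $\sup_\theta|\mu_i(\theta)-\eta_i(\theta)|/\sigma_i(\theta)\le T^{o(1)}$ almost surely.*

*Proof.* The function $(\eta_i-\gamma_i)/w_i$ obeys the growth bound in Assumption 2. By Cauchy's estimates on the polydisc of radius $\sqrt n$, its Taylor coefficients of degree $n$ are at most $C^{n+1}/\sqrt{n!}$. Truncating at degree $\lceil2\Lambda\rceil$ gives
$$\eta_i-\gamma_i=g+e,\qquad\|g\|\le T^{o(1)},\qquad\|e\|_\infty\le T^{-1+o(1)}.$$

Let $x_r$ be the design points of Solution $i$ and $\xi_r$ the standardized noises. Put $K_\theta=K_i(\theta,\cdot)$, $f_r=K_{x_r}/\lambda_i(x_r)$ and $V=I+\sum_rf_r\otimes f_r$. The GP formulas give $\sigma_i^2(\theta)=\langle K_\theta,V^{-1}K_\theta\rangle$, which is (1), and
$$\mu_i(\theta)-\eta_i(\theta)=\Big\langle K_\theta,V^{-1}\Big(\sum_r\xi_rf_r+\sum_r\frac{e(x_r)}{\lambda_i(x_r)}f_r-g\Big)\Big\rangle-e(\theta).\tag{EC.1}$$
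Since $\|V\|\le CT$, we have $\sigma_i^2\ge c/T$, and so $|e(\theta)|=o(\sigma_i(\theta))$. By the Cauchy–Schwarz inequality, it remains to bound the three vectors in (EC.1) in the norm $\langle\cdot,V^{-1}\cdot\rangle^{1/2}$. The second has norm at most $C\sqrt T\|e\|_\infty=o(1)$, and the third at most $\|g\|$.

For the first, we use the self-normalized inequality (Abbasi-Yadkori 2012; Whitehouse et al. 2023). It states that, for predictable $f_r$ in a separable Hilbert space and conditionally standard normal $\xi_r$, with probability at least $1-\delta$,
$$\Big\langle\sum\xi_rf_r,\ V^{-1}\sum\xi_rf_r\Big\rangle\le\log\det V+2\log(1/\delta)$$
for all sample sizes simultaneously. Hadamard's inequality and (K2) at degree $\lceil2\Lambda\rceil$ give
$$\log\det V\le\sum_a\log(1+CT\|\phi_a\|_\infty^2)=O(\Lambda^d\log T).$$
Take $\delta=T^{-2}$ and apply the Borel–Cantelli lemma. ∎

**Proof of Proposition 1.** We have $e^{-R_T}=\int\pi_{\mathbf m}(\theta)p_T(\theta)\,d\theta$, where $p_T(\theta)$ is the posterior probability that $i_0$ is beaten at $\theta$. Let $z_i=(\mu_i-\mu_{i_0})/(\sigma_i^2+\sigma_{i_0}^2)^{1/2}$. Then $p_T$ lies between $\max_{i\ne i_0}\Phi(-z_i)$ and $k$ times this value.

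By Lemma EC.2, replacing $\mu$ by $\eta$ changes $z_i$ by at most $T^{o(1)}$, uniformly in $\theta$. Moreover, $z_+^2/2\le-\log\Phi(-z)\le(1+\delta)z_+^2/2+C_\delta$ for all real $z$. Combine these facts with Lemma EC.1(a) and the continuity of $\eta$. For every $\delta>0$ there is then a $\rho>0$ such that
$$\big|\log(\pi_{\mathbf m}p_T)(\theta_0+u)+F_T(u)\big|\le\delta F_T(u)+T^{o(1)}\qquad\text{for }|u|\le\rho.$$
Integrating over the given set proves (a). For (b), integrate over $|u|\le\rho$, and note that the complement has posterior mass at most $e^{-cT}$ by Lemma EC.1(b). ∎

## EC.2. Proof of Statements in Section 3

Define
$$\chi_i(\theta)=\frac{K_i(\theta,\theta_0)}{\kappa_i^2}\prod_{\theta_b\in\Theta^+\setminus\{\theta_0\}}\frac{|\theta-\theta_b|^2}{|\theta_0-\theta_b|^2},$$
so that $\chi_i(\theta_0)=1$. If $p$ is a polynomial with $p(\theta_0)=0$, then $p\chi_i$ belongs to $\mathcal K_i$ and vanishes on $\Theta^+$. Grid replications therefore contribute nothing to $\|p\chi_i\|_{i,T}$.

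### EC.2.1. Proof of Theorem 1(a)

Index the MAP replications by the integer part $r$ of the budget spent when they are made. These indices are distinct, and the corresponding MAP uses sample sizes between $cr$ and $Cr$ for large $r$. Lemma EC.3(a) in Section EC.5 shows that the squared distances of these design points from $\theta_0$ sum to $O(\log T)$.

Hence $g=(\theta_1-\theta_{0,1})\chi_{i_0}$ satisfies $\|g\|_{i_0,T}^2=O(\log T)$. Let $\rho=(\log T/T)^{1/4}$. For $u\in[\rho,2\rho]^d$, (1) gives
$$F_T(u)\le CT\rho^2+C\rho^{-2}\log T=O(\sqrt{T\log T}).$$
Apply Proposition 1(a). ∎

### EC.2.2. Proof of Theorem 1(b)

Let $H=\operatorname{diag}(\beta_\ell J_\ell/c_\ell)$ and $q=u^\top Hu$. Fix $i$, and let $\theta_0+y_r$ be the location of its $r$th MAP replication. That replication occurs at a budget asymptotic to $r/\alpha_i$, so its MAP uses $(1+o(1))\beta_\ell r/(c_\ell\alpha_i)$ observations from Source $\ell$. Lemmas EC.1(c) and EC.3(b) give
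$$|y_r|^2=O\Big(\frac{\log\log r}r\Big),\qquad\frac1{\log n}\sum_{r\le n}y_ry_r^\top\to\alpha_iH^{-1}.\tag{EC.2}$$
The estimates in Steps 1 and 2 are uniform over $|u|\le T^{-1/5}$.

**Step 1.** *We have $\sigma_i^2(\theta_0+u)\ge(1-o(1))\dfrac{\lambda_i^2}{\alpha_i}\dfrac q{\log T}$.*

Take $g(\theta)=(Hu)^\top(\theta-\theta_0)\chi_i(\theta)$. Then $g(\theta_0+u)=(1+o(1))q$ and $\|g\|^2\le Cq$. Along the points $\theta_0+y_r$, the ratio $\chi_i^2/\lambda_i^2(\cdot)$ tends to $\lambda_i^{-2}$. Hence (EC.2) gives $\|g\|_{i,T}^2=(1+o(1))\alpha_i\lambda_i^{-2}q\log T$. The claim follows from (1).

**Step 2.** *We have $\sigma_i^2(\theta_0+u)\le(1+o(1))\dfrac{\lambda_i^2}{\alpha_i}\Big(\dfrac1T+\dfrac q{\log T}\Big)$.*

For any $g\in\mathcal K_i$, (K3) lets us write $g(\theta_0+y)=b+v^\top y+e(y)$ with $|e(y)|\le C\|g\||y|^2$. Let $\sum'$ denote the sum over $\log T<r\le\hat N_i$. By (EC.2), $\sum'|y_r|^4\to0$. The triangle inequality gives, uniformly in $g$,
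$$\Big(\sum\nolimits'(b+v^\top y_r)^2\Big)^{1/2}\le(1+o(1))\lambda_i\|g\|_{i,T}.$$
The omitted indices contribute only $O(\log\log T)$ to $\sum y_ry_r^\top$. Also $|\sum'y_r|=O(\sqrt{T\log\log T})$, so the cross term $2b\,v^\top\sum'y_r$ is $o(Tb^2+|v|^2\log T)$. Therefore
$$\sum\nolimits'(b+v^\top y_r)^2=(1+o(1))\,\alpha_i\big(Tb^2+v^\top H^{-1}v\log T\big).$$
By the Cauchy–Schwarz inequality,
$$(b+v^\top u)^2\le(1+o(1))\frac{\lambda_i^2}{\alpha_i}\Big(\frac1T+\frac q{\log T}\Big)\|g\|_{i,T}^2.$$
Finally, $e(u)^2\le C\|g\|^2|u|^4=o(q/\log T)\|g\|^2$. The claim follows from (1).

**Step 3.** *We have $R_T\sim A_T:=\sqrt{2G(\alpha)T\log T}$.*

For $|u|\le T^{-1/5}$, put $q'=q+\log T/T$. Step 2 and the AM–GM inequality give
$$F_T(u)\ge(1-o(1))\Big(\frac{Tq'}2+\frac{G(\alpha)\log T}{q'}-\frac{\log T}2\Big)\ge(1-o(1))A_T.$$
For $|u|>T^{-1/5}$, we have $F_T(u)\ge cT^{3/5}$. Proposition 1(b) yields $R_T\ge(1-o(1))A_T$.

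For the reverse bound, consider the shell $A_T/T\le q\le(1+\delta)A_T/T$. Its volume has order $(\log T/T)^{d/4}$, and Step 1 gives $F_T\le(1+\delta+o(1))A_T$ on it. Apply Proposition 1(a) and let $\delta\downarrow0$. ∎

### EC.2.3. Proof of Corollary 1

By Lemma EC.1(b), $i^*(\pi_{\mathbf m})=i_0$ eventually. Let $X=\mathrm P_{\pi_{\mathbf m}}(\Theta_{i_0,T}^c)$. Since $i_T^*\ne i_0$ implies $X\ge1/2$, the argument of the logarithm lies between $\mathrm E_{\rm sim}X$ and $2\mathrm E_{\rm sim}X$. Moreover,
$$\mathrm E_{\rm sim}X=\int\pi_{\mathbf m}(\theta)\,\mathrm P_{\rm sim}(\theta\notin\Theta_{i_0,T})\,d\theta.$$
Given the design, (EC.1) shows that the $\mu_i(\theta)$ are independent and normal, with bias at most $T^{o(1)}\sigma_i(\theta)$ and variance
$$\tau_i^2(\theta)=\sigma_i^2(\theta)-\langle K_\theta,V^{-2}K_\theta\rangle\le\sigma_i^2(\theta).$$
The proof of Proposition 1(b) therefore applies, and Step 3 gives $\mathrm E_{\rm sim}X\le e^{-(1-o(1))A_T}$.

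For the reverse bound, the proof of Proposition 1(a) applies once $\tau_i\sim\sigma_i$ uniformly on the shell in Step 3. Since $V\succeq I$, we have $V^{-2}\preceq2\big(V^{-1}-(V+I)^{-1}\big)$. The quantity $\langle K_\theta,(V+I)^{-1}K_\theta\rangle$ is the variance in (1) with $\|g\|^2$ doubled, so it also obeys the lower bound in Step 1. On the shell, that bound is asymptotic to the upper bound in Step 2. Hence $\langle K_\theta,V^{-2}K_\theta\rangle=o(\sigma_i^2(\theta))$ there. ∎

## EC.3. Proof of Theorem 2

Write $\psi=\psi(s)\in[1/2,1)$ and $\rho^2=T^{\psi-1}$.

(a) Choose $j$ with $\min(js,1)=(j+1)(1-\psi)$, and take $g=(\theta_1-\theta_{0,1})^j\chi_{i_0}$. Then
$$\|g\|_{i_0,T}^2\le C+C\sum_{t\le T}t^{-js+o(1)}\le T^{1-\min(js,1)+o(1)}.$$
For $u\in[\rho,2\rho]^d$, (1) gives
$$F_T(u)\le CT\rho^2+T^{1-(j+1)(1-\psi)+o(1)}\rho^{-2j}=T^{\psi+o(1)}.$$
Apply Proposition 1(a).

(b) Rounds have constant cost. Since $s<1$, Lemma EC.1(c) shows that the design points in a late round $r$ are $\theta_0+r^{-s/2}(y+z_r)$ with $z_r\to0$. The condition in (a) follows.

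A polynomial of degree at most $n$ is determined by its values on $\{0,\ldots,n\}^d+z$. By compactness, the sum of the squares of these values is at least $c$ times the sum of its squared coefficients, uniformly over $|z|\le1$.

Let $\sum_{|a|\le n}b_au^a$ be the Taylor polynomial of $g\in\mathcal K_i$ at $\theta_0$. Over the last half of the rounds, (K3) shows that the squared Taylor remainders sum to at most $CT^{1-s(n+1)}\|g\|^2\le C\|g\|^2$. Hence
$$T\sum_{|a|\le n}b_a^2\,T^{-s|a|}\le C\|g\|_{i,T}^2.$$
Also $b_a^2\le C\|g\|^2$ by (K3). Using (1) and the Taylor remainder at $u$,
$$\sigma_i^2(\theta_0+u)\le C\sum_{j=0}^{n+1}|u|^{2j}\,T^{\min(js,1)-1}.$$
Because $\min(js,1)\le(j+1)(1-\psi)$, each term is at most $T^{-\psi}$ when $|u|\le\rho$. Thus $Z_T(u)\ge cT^\psi$ there. For $|u|>\rho$, we have $u^\top M_Tu\ge cT^\psi$. Apply Proposition 1(b). ∎

## EC.4. Proof of Theorem 3

Put $D=\Lambda^d/d!$ and $\nu_0=\nu(\theta_0)$. For a positive definite matrix $M$,
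$$\int\big(R-\tfrac12u^\top Mu\big)_+du=\frac2{d+2}\,\frac{2^{d/2}\omega_dR^{1+d/2}}{\sqrt{\det M}}.$$
The definition of $R_T^*$ is thus equivalent to
$$\int\big(R_T^*-\tfrac T2u^\top H^*u\big)_+du=\frac{2T}{d+2}\,\frac{G^*}{\nu_0D}.\tag{EC.3}$$

Let $Q_n(\theta,x)$ be the reproducing kernel in $L^2(\nu)$ of the polynomials of degree at most $n$.

**Step 1.** *We have $|Q_n|\le Cn^d$, and $Q_n(x,x)=n^d/d!+O(n^{d-1})$ uniformly near $\theta_0$. Uniformly over $x\in\Theta$,*
$$\int|\theta-x|^2Q_n(\theta,x)^2\,\nu(\theta)\,d\theta=O(n^{d-1}).\tag{EC.4}$$

Write $x_j=\cos\varphi_j$. An orthonormal basis consists of the products of $\sqrt2\cos(a_j\varphi_j)$ over $j$, with the factor replaced by $1$ when $a_j=0$. This gives the first bound. It also gives
$$Q_n(x,x)=\sum_{|a|\le n}\prod_j(1+\cos2a_j\varphi_j)+O(n^{d-1}).$$
Expand the product. Each term that contains a cosine sums to $O(n^{d-1})$, as is seen by summing first over the index of that cosine.

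For (EC.4), the reproducing property makes $(\theta_j-x_j)Q_n(\theta,x)$ orthogonal to all polynomials in $\theta$ of degree at most $n-1$. It differs from $(\theta_j-x_j)(Q_n-Q_{n-2})(\theta,x)$ by such a polynomial. Its squared norm is therefore at most $4(Q_n-Q_{n-2})(x,x)=O(n^{d-1})$.

**Step 2.** *Let $U$ be a ball of radius $o(1)$ about the origin. Uniformly over designs with $N\le T$ replications in total,*
$$\int_UZ_T(u)\,du\le\frac{G^*(N+o(T))}{\nu_0D}.$$

Fix a small $\varepsilon>0$ and let $n=\lfloor(1-\varepsilon)\Lambda\rfloor$. For $\theta\in\theta_0+U$, define
$$g_\theta(x)=\frac{w_i(x)Q_n(\theta,x)}{w_i(\theta)Q_n(\theta,\theta)},$$
so that $g_\theta(\theta)=1$. By (1) and (K1),
$$\sigma_i^{-2}(\theta)\le T^{1-\varepsilon+o(1)}+\sum_x\frac{g_\theta(x)^2}{\lambda_i^2(x)}.$$
Integrate over $\theta\in\theta_0+U$. Since $\int Q_n(\theta,x)^2\nu(\theta)\,d\theta=Q_n(x,x)$, a replication within $\varepsilon$ of $\theta_0$ contributes at most $(1+\varepsilon'+o(1))/(\lambda_i^2\nu_0D)$, where $\varepsilon'\to0$ as $\varepsilon\to0$. By (EC.4), any other replication contributes $o(1/D)$.

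Homogeneity of $G$ gives $Z_T\le G^*\sum_i\lambda_i^2\sigma_i^{-2}$. Sum over $i$ and let $\varepsilon\downarrow0$.

**Step 3.** *Part (a) holds.*

Fix $\delta>0$ and set
$$N'=N+\delta T,\qquad m_\ell'=m_\ell+\delta T/c_\ell,\qquad M'=\operatorname{diag}(m_\ell'J_\ell),\qquad\varepsilon=(L+1)\delta.$$
Then $N'+\sum_\ell c_\ell m_\ell'\le(1+\varepsilon)T$. The weighted AM–GM inequality gives
$$N'\sqrt{\det M'}\le(1+\varepsilon)^{1+d/2}\frac{2T}{d+2}\sqrt{\det(TH^*)}.$$
Let $R'=(1+\varepsilon)R_T^*$ and $E=\{u:\frac12u^\top M'u\le R'\}$. This ellipsoid has radius $o(1)$. By (EC.3), $\int_E(R'-\frac12u^\top M'u)\,du\ge G^*N'/(\nu_0D)$. Step 2 then gives
$$\int_E\big(R'-\tfrac12u^\top M'u-Z_T(u)\big)\,du\ge\frac{G^*(\delta-o(1))T}{\nu_0D}.$$
The integrand is at most $R'\le T$, so it is positive on a set of volume at least $c/D$. On that set $F_T\le R'$, because $M_T\preceq M'$. Apply Proposition 1(a) and let $\delta\downarrow0$.

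We now turn to Algorithm 1. Put $r=\Lambda^{-d/(d+2)}$ and $\rho=r/\log\Lambda$, and let $N_{ib}$ be the number of replications at $(i,x_b)$.

**Step 4.** *Uniformly over $|\theta-\theta_0|\le Cr$,*
$$\sigma_i^2(\theta)\le\frac{(1+o(1))\,\lambda_i^2D}{B\min_{b:|x_b-\theta|\le\rho}N_{ib}}+o(1/T).$$

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j=\lceil\Lambda/\log\Lambda\rceil$, and define
$$P(x)=\frac{\mathsf T_j\big(1+(\rho^2-|x-\theta|^2)/(4d)\big)}{\mathsf T_j\big(1+\rho^2/(4d)\big)}.$$
Then $P(\theta)=1$ and $|P|\le1$ on $\Theta$. For $|x-\theta|\ge\rho$ we have $|P(x)|\le2e^{-cj\rho}$. This is smaller than every power of $1/\Lambda$, because $j\rho\ge\Lambda^{2/(d+2)}/\log^2\Lambda$.

Fix $\varepsilon\in(0,1/2)$, and let $n=\lceil(1+\varepsilon)\Lambda\rceil$ and $n'=n+2j$. For large $T$, Gauss–Chebyshev quadrature on the nodes, with weights $1/B$, integrates polynomials of degree $2n'$ exactly against $\nu$. Hence, for every $p$ of degree at most $n$,
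$$p(\theta)=\frac1B\sum_bQ_{n'}(\theta,x_b)P(x_b)p(x_b),\qquad\frac1B\sum_bQ_{n'}(\theta,x_b)^2=Q_{n'}(\theta,\theta).$$
Apply the first identity to the polynomial given by (K2). For all $g\in\mathcal K_i$,
$$g(\theta)=\frac1B\sum_bv_bg(x_b)+o(T^{-1/2})\|g\|,\qquad v_b=Q_{n'}(\theta,x_b)P(x_b)\frac{w_i(\theta)}{w_i(x_b)}.$$
By (1) and the Cauchy–Schwarz inequality,
$$\sigma_i^2(\theta)\le\frac1{B^2}\sum_b\frac{v_b^2\lambda_i^2(x_b)}{N_{ib}}+o(1/T).$$
Nodes farther than $\rho$ from $\theta$ contribute $o(1/T)$, by the bound on $P$ and $BN_{ib}\ge T/\Lambda$. The other nodes contribute at most $(1+o(1))\lambda_i^2Q_{n'}(\theta,\theta)/(B\min N_{ib})$. Use Step 1 and let $\varepsilon\downarrow0$.

**Step 5.** *Part (b) holds.*

Lemma EC.1(c) gives $|\hat\theta-\theta_0|=o(r)$, and the uniform strong law gives $\hat H\to H^*$. The sample means in Stage 2 use $T^{1-o(1)}$ replications at a node that tends to $\theta_0$. By the normal tail bound and the Borel–Cantelli lemma, they converge to $\eta_i(\theta_0)$ almost surely. Hence the plug-in version of $G$ converges uniformly on the simplex. It follows that $\hat R\sim R_T^*$ and $G(\hat\alpha)\to G^*$.

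Stage 2 costs $o(T)$, so Stage 3 has budget $(2/(d+2)-o(1))T$. Each node lies in its own cell of a partition of $\Theta$ into cells of $\nu$-mass $1/B$ and diameter $O(1/\Lambda)=o(r)$. The function $h$ has support of radius $O(r)$ and Lipschitz constant $O(R_T^*/r)$. By (EC.3),
$$\frac1B\sum_bh(x_b)\sim\nu_0\int h(x)\,dx\sim\frac{2T}{d+2}\,\frac{G^*}D.$$
Therefore $BN_{ib}\ge(1-o(1))\hat\alpha_ih(x_b)D/G^*$, where the replications from Stage 2 make up for rounding.

Fix $\delta>0$ and let $I(u)=\frac T2u^\top H^*u$. Suppose $I(u)\le(1-\delta)R_T^*$. Every node within $\rho$ of $\theta_0+u$ then has $h(x_b)=(1+o(1))(R_T^*-I(u))$. Step 4 gives
$$Z_T(u)\ge(1-o(1))\frac{G(\hat\alpha)}{G^*}\big(R_T^*-I(u)\big).$$
Since $M_T/T\to H^*$, it follows that $F_T\ge(1-\delta-o(1))R_T^*$ everywhere. Apply Proposition 1(b), let $\delta\downarrow0$, and combine with part (a). ∎

## EC.5. Auxiliary Result

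The next lemma is a quadratic strong law that allows the sample sizes to be chosen adaptively. Its covariance argument is the standard one for almost sure central limit theorems (Lacey and Philipp 1990).

**Lemma EC.3.** *With probability one, the following hold simultaneously for all integer sequences $m_\ell(r)$. Let $\theta_0+y_r$ be the MAP based on the sample sizes $(m_\ell(r))_{\ell\le L}$.*

*(a) If each $m_\ell(r)/r$ is eventually bounded away from zero and infinity, then $\sum_{r\le n}|y_r|^2=O(\log n)$.*

*(b) If $m_\ell(r)/r\to b_\ell\in(0,\infty)$ for each $\ell$, then $(\log n)^{-1}\sum_{r\le n}y_ry_r^\top\to\operatorname{diag}(J_\ell^{-1}/b_\ell)$.*

*Proof.* Suppose that $X_r\ge0$ have bounded means and $|\operatorname{Cov}(X_r,X_t)|\le Cr/t$ for $r\le t$. Then $\operatorname{Var}(\sum_{r\le n}X_r/r)=O(\log n)$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $n=\lceil e^{j^2}\rceil$, and use monotonicity between these values. This gives
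$$\frac1{\log n}\sum_{r\le n}\frac{X_r-\mathrm EX_r}r\to0\quad\text{almost surely}.\tag{EC.5}$$
We apply (EC.5) to two countable families.

First, take rational $a_\ell>0$, let $W_r$ stack the score sums $S^\ell_{\lfloor a_\ell r\rfloor}$, and set $X_r=(v^\top W_r)^2/r$ for a rational vector $v$. The sequence $v^\top W_r$ has independent centered increments. Hence
$$\operatorname{Cov}(X_r,X_t)=\frac{\operatorname{Var}\big((v^\top W_r)^2\big)}{rt}=O(r/t)$$
by the fourth moment assumption. Polarization yields
$$\frac1{\log n}\sum_{r\le n}\frac{W_rW_r^\top}{r^2}\to\operatorname{diag}(a_\ell J_\ell).\tag{EC.6}$$

Second, take rational $a_\ell'>a_\ell$ and set
$$X_r=\frac1r\max_{\lfloor a_\ell r\rfloor\le m\le a_\ell'r}\big|S^\ell_m-S^\ell_{\lfloor a_\ell r\rfloor}\big|^2.$$
Doob's inequality gives $\mathrm EX_r\le4(a_\ell'-a_\ell+1/r)\operatorname{tr}J_\ell$ and $\mathrm EX_r^2=O(1)$. The variables $X_r$ and $X_t$ are independent once $t/r$ exceeds a constant, so the covariance condition holds. Hence
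$$\limsup_{n\to\infty}\frac1{\log n}\sum_{r\le n}\frac{X_r}r\le4(a_\ell'-a_\ell)\operatorname{tr}J_\ell.\tag{EC.7}$$

Work on the event where Lemma EC.1 and all instances of (EC.6) and (EC.7) hold. For (a), choose rationals with $a_\ell<m_\ell(r)/r<a_\ell'$ eventually. Then $\sum_{r\le n}|S^\ell_{m_\ell(r)}|^2/r^2=O(\log n)$, and Lemma EC.1(c) gives the claim.

For (b), let $a_\ell\uparrow b_\ell$ and $a_\ell'\downarrow b_\ell$. By (EC.7) and the Cauchy–Schwarz inequality, (EC.6) holds for the stacked vector $(S^\ell_{m_\ell(r)})_\ell$ with limit $\operatorname{diag}(b_\ell J_\ell)$. By Lemma EC.1(c), the $\ell$th block of $y_r$ is
$$\big(J_\ell^{-1}/b_\ell+o(1)\big)\big(S^\ell_{m_\ell(r)}+O(1)\big)/r,$$
which completes the proof. ∎
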